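\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cP}{\mathcal P}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cM}{\mathcal M}
\newcommand{\cO}{\mathcal O}
\newcommand{\cU}{\mathcal U}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\cv}{cv}

\title{Rotation Symmetry and the Width at which Spurious Valleys\\ Disappear in One-hidden-layer Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The risk of a neural network is non-convex, but in a wide enough network one can descend from any point to a global minimum. For one hidden layer, Venturi, Bandeira and Bruna proved that spurious valleys are absent once the width reaches $\dim^*$, the dimension of the linear space spanned by the neurons.

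We show that, for scalar outputs, this space can be replaced by its quotient by rotations. For every polynomial activation of degree at least two in $n$ inputs, width $\dim^*-\binom n2$ excludes spurious valleys for all convex losses and all data distributions. For the quadratic activation this gives the optimal width $n$, in place of $2n+1$. Conversely, for the activation $z^k$ with $k\ge4$, we construct spurious valleys at width $\dim^*-n^2-O(n)$, with Gaussian inputs and a realizable target. The threshold is therefore $\dim^*-\Theta(n^2)$. For non-degenerate spurious minima we also find the constant: they exist up to width $\dim^*-n^2+O(n)$ and no further.
\end{abstract}

\section{Introduction}

Neural networks are trained by local descent on non-convex objectives, and widening a network often makes this easier. One way to quantify the effect without fixing an algorithm is to ask at which width the risk loses its \emph{spurious valleys}, the components of sub-level sets from which no global minimum can be reached.

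The basic answer is Theorem 8 of \citet{vbb}. Consider a network with $n$ inputs, one hidden layer of width $p$ and a continuous activation $\sigma$. If the functions $x\mapsto\sigma(\ip wx)$ span a space of finite dimension $\dim^*$ on the data, then no convex loss has spurious valleys for $p\ge\dim^*$. This dimension is bounded independently of the data when $\sigma$ is a polynomial, and for $\sigma(z)=z^k$ the bound is $\binom{n+k-1}{k}$.

The proof of that theorem moves a hidden unit only while its output weight is zero. We also let the active units rotate, and we find that each dimension of rotation symmetry saves one neuron. We then show that, for monomials of degree four or more, this saving has the largest possible order.

\paragraph{Summary of contributions}
All results concern networks with a scalar output.
\begin{itemize}
\item We define an \emph{orbital} intrinsic dimension, which never exceeds $\dim^*$, and prove that this width excludes spurious valleys (Theorem~\ref{thm:main}). For polynomial activations of degree at least two it is at most $\dim^*-\binom n2$.
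\item For $\sigma(z)=z^2$ we obtain the exact threshold $p=n$, for every convex loss (Corollary~\ref{cor:quad}).
\item For $\sigma(z)=z^k$ with $k\ge4$ and $n$ large, the threshold $p^*$ satisfies
\[
\binom{n+k-1}{k}-n^2-C_kn\;<\;p^*\;\le\;\binom{n+k-1}{k}-\binom n2
\]
(Corollary~\ref{cor:threshold}). Within the class of non-degenerate minima, the left-hand side is optimal up to $O(n)$ (Proposition~\ref{prop:nondeg}).
\end{itemize}

\paragraph{Related works}
For empirical risks on $N$ samples, \citet{nguyen19,nguyen21} extended the condition $p\ge N$ to deep networks and to connectivity of sub-level sets. Polynomial networks were studied through algebraic geometry by \citet{ktb} and \citet{abkpt}. The latter work refines the negative results of \citet{vbb} and quotes $p\ge\dim^*$ as the sufficient condition. We know of no smaller published distribution-free bound in degree three or more.

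Several ideas in our proofs have earlier sources. Choosing a generic objective, so that a dimension count excludes bad critical points, goes back to \citet{bvb}. Using a vanishing neuron to certify optimality appears in \citet{hv}. \citet{dk} use finite zero sets of non-negative polynomials to force many atoms in moment problems. Sums of polynomials in separate variables are a classical source of singular points, due to Chmutov; see \citet{bl} for isolated real points. We also use the monodromy method of \citet{harris}, and progression-free sets in the manner of \citet{rs}.

\paragraph{Structure of the paper}
Section~\ref{sec:prelim} fixes the setting and defines the orbital dimension. Section~\ref{sec:absence} contains the positive results and Section~\ref{sec:presence} the negative ones. Section~\ref{sec:future} lists what remains open. Complete proofs are in the appendices.

\subsection{Notation}
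We write $[k]=\{1,\dots,k\}$, and $\cP_j(\R^d)$ for the real polynomials of degree at most $j$ on $\R^d$. A finite set is \emph{independent in degree $j$} if evaluation at its points gives linearly independent functionals on $\cP_j$. It is \emph{unisolvent in degree $j$} if these functionals form a basis of the dual space. A generic set of $\dim\cP_j$ points is unisolvent. A local minimum of a polynomial on $\R^d$ is \emph{non-degenerate} if the Hessian there is positive definite.

\section{Preliminaries}\label{sec:prelim}

\subsection{Problem setup}
Let $\sigma:\R\to\R$ be continuous and put $\psi_w(x)=\sigma(\ip wx)$. A network of width $p\ge1$ and its risk are
\[
\Phi_\theta=\sum_{i=1}^pu_i\psi_{w_i},\qquad L(\theta)=\mathbb E\,\ell(\Phi_\theta(X),Y),\qquad \theta=(u_i,w_i)_{i\in[p]}\in\Theta=(\R\times\R^n)^p,
\]
where $\ell\ge0$ is convex in its first argument.

\begin{definition}
A \emph{spurious valley} is a path component $\Omega$ of a sub-level set $\{L\le c\}$ for which some $\theta'\in\Theta$ satisfies $L(\theta')<L(\theta)$ for all $\theta\in\Omega$.
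\end{definition}

If $L$ attains its infimum, this says that $\Omega$ contains no global minimum, which is the definition of \citet{vbb}. We denote by $p^*(\sigma,n)$ the least $p_0$ such that there is no spurious valley for any $p\ge p_0$, any convex loss and any distribution of $(X,Y)$.

\subsection{Orbital dimension of a network}
The upper intrinsic dimension $\dim^*(\sigma,X)$ is the dimension of the span of the $\psi_w$ modulo almost sure equality. By continuity, it is the dimension of their span as functions on the support of $X$. The dimension of their span on all of $\R^n$ is written $\dim^*(\sigma,n)$. For $\sigma(z)=\sum_j\alpha_jz^j$, this span is the sum of the spaces of forms of those degrees $j$ with $\alpha_j\ne0$, so
\[
\dim^*(\sigma,n)=\sum_{j\,:\,\alpha_j\neq0}\binom{n+j-1}{j}.
\]

Call $(\cX,G)$ a \emph{symmetric support} if $X\in\cX\subseteq\R^n$ almost surely, $G$ is a closed subgroup of $O(n)$ preserving $\cX$, and the space
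\[
V=\operatorname{span}\{\psi_w|_\cX:w\in\R^n\}
\]
has finite dimension. Finitely many point evaluations give coordinates on $V$, so the map $w\mapsto\psi_w\in V$ is continuous. The formula $(gf)(x)=f(g^{-1}x)$ defines a continuous representation of $G$ on $V$, with $g\psi_w=\psi_{gw}$.

\begin{definition}
The \emph{orbital intrinsic dimension} $\dim^\circ(\sigma,X)$ is the minimum, over all symmetric supports, of
\[
c(\cX,G)=\dim V-\max_{f\in V}\dim(Gf).
\]
\end{definition}

The number $c(\cX,G)$ is the dimension of the orbit space $V/G$, also called the cohomogeneity of the representation. Taking the support of $X$ and the trivial group shows that
\[
\dim^\circ(\sigma,X)\le\dim^*(\sigma,X).
\]
Neither the law of the data nor the risk is required to be invariant under $G$. For a polynomial activation, $(\R^n,O(n))$ is a symmetric support for every $X$.

\section{Orbital dimension and absence of spurious valleys}\label{sec:absence}

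Our main result says that a network of width $\dim^\circ$ can follow any straight segment in function space, from any initial parameter, provided that it is allowed to pause and rearrange its neurons.

\begin{theorem}\label{thm:main}
Let $\sigma$ be continuous, let $(\cX,G)$ be a symmetric support and let $p\ge c(\cX,G)$. For every $\theta_0\in\Theta$ and $f_1\in V$ there are a continuous path $(\theta_t)_{t\in[0,1]}$ starting at $\theta_0$ and a continuous non-decreasing surjection $\tau:[0,1]\to[0,1]$ such that
\[
\Phi_{\theta_t}=(1-\tau(t))\,\Phi_{\theta_0}+\tau(t)f_1\quad\text{on }\cX .
\]
Consequently, for every convex loss, $L$ has no spurious valleys when $p\ge\dim^\circ(\sigma,X)$. If $L$ attains its infimum, then every parameter is joined to a global minimum by a path along which $L$ does not increase.
\end{theorem}

\paragraph{Sketch of the proof}
We restrict the active neurons to finitely many $G$-orbits. To reach a nearby function $f$, we descend on the distance from $\Phi_\theta$ to $f$ plus an auxiliary penalty $\sum_ia_i|u_i|$. If the descent stops short of $f$, then, up to signs and a common factor, every $a_i$ is a critical value of $w\mapsto\ip h{\psi_w}$, where $h$ is the unit residual. These critical values depend only on the orbit of $h$, and the orbits of unit vectors form a family of dimension $c(\cX,G)-1<p$. A small generic vector $a$ therefore makes stopping impossible. The penalty also keeps the weights bounded, which lets us send the step size to zero.

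\begin{corollary}[Polynomial activations]\label{cor:poly}
For every polynomial $\sigma$ of degree $k\ge2$ and every $n$,
\[
p^*(\sigma,n)\le\dim^*(\sigma,n)-\binom n2 .
\]
\end{corollary}

To see this, take $(\R^n,O(n))$ and $f=\sum_ii\,x_i^k\in V$. For a skew-symmetric matrix $A$,
\[
\ip{\nabla f}{Ax}=k\sum_{i\ne j}iA_{ij}x_i^{k-1}x_j .
\]
For $k\ge3$ these monomials are distinct, and for $k=2$ the coefficient of $x_ix_j$ is $2(i-j)A_{ij}$. The expression thus vanishes only for $A=0$, so the orbit of $f$ has dimension $\binom n2$.

\begin{corollary}[Quadratic networks]\label{cor:quad}
For $\sigma(z)=z^2$ we have $p^*(\sigma,n)=n$.
\end{corollary}

The upper bound is $\binom{n+1}2-\binom n2=n$. For the lower bound, Corollary 14 of \citet{vbb} gives a square loss with spurious valleys whenever $1\le p\le n-1$.

\paragraph{Comparison with previous works}
With $G$ trivial, Theorem~\ref{thm:main} is the scalar-output case of Theorem 8 of \citet{vbb}. For the quadratic activation, their Theorem 12 requires the square loss and $p\ge2n+1$, and they suggest that $p\ge n$ should suffice. \citet{kld} obtain guarantees at width $n$ for modified objectives, and list the existence of spurious valleys for $n\le p\le2n$ as open. Corollary~\ref{cor:quad} answers this question. Corollary~\ref{cor:poly} also covers inhomogeneous quadratic activations, for which width $2n+1$ suffices.

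\section{Independent minima and presence of spurious valleys}\label{sec:presence}

We now show that the saving in Corollary~\ref{cor:poly} has the right order. Fix $k\ge4$. We treat two kinds of activation together:
\begin{itemize}
\item[(a)] $\sigma(z)=z^k$, in which case we put $D=n-1$;
\item[(b)] $\sigma$ has degree $k$ and all its $k+1$ coefficients are non-zero, in which case we put $D=n$.
\end{itemize}
In both cases $\dim^*(\sigma,n)=\binom{D+k}{k}$.

\begin{theorem}\label{thm:lower}
For each $k\ge4$ there is an integer $C_k$ with the following property. Let $\sigma$ be as in (a) or (b), let $X$ be standard Gaussian in $\R^n$, and let
\[
2\binom{D+k-1}{k-1}\le p\le\dim^*(\sigma,n)-n^2-C_kn .
\]
Then there is a network $f^*$ of width $p$ such that $L(\theta)=\mathbb E|\Phi_\theta(X)-f^*(X)|^2$ has a spurious valley with non-empty interior.
\end{theorem}

\paragraph{Sketch of the proof}
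It is enough to find a polynomial of degree at most $k$ with $p$ non-degenerate local minima that all have value zero and are independent in degree $k$. We use a polynomial of the form
\[
F(x_1,\dots,x_b,t)=R(x_1)+\dots+R(x_b)+H(t),
\]
where each block of variables has a size depending only on $k$. The polynomial $R$ is generic, so its local minima satisfy no equations of degree $k-1$ other than combinations of the equations $\nabla R=0$. These minima have different values, and $H$ is built to cancel the differences. Each variable then accounts for one equation of degree $k-1$. Multiplying these equations by the variables gives a deficit of $n^2+O(n)$.

\medskip
The range of widths in Theorem~\ref{thm:lower} is non-empty for large $n$. Together with Corollary~\ref{cor:poly}, this locates the threshold.

\begin{corollary}[Second-order threshold]\label{cor:threshold}
For $\sigma$ as in (a) or (b) and all large $n$,
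\[
\binom n2\;\le\;\dim^*(\sigma,n)-p^*(\sigma,n)\;<\;n^2+C_kn .
\]
\end{corollary}

For $\sigma(z)=z^k$, the risk is invariant under the $p$ rescalings $(u_i,w_i)\mapsto(\lambda^{-k}u_i,\lambda w_i)$. Call a local minimum \emph{non-degenerate up to scaling} if all $u_i$ and $w_i$ are non-zero and the kernel of the Hessian is spanned by these $p$ directions. In case (a), the valleys of Theorem~\ref{thm:lower} contain such minima. For minima of this kind the term $n^2$ is exact.

\begin{proposition}\label{prop:nondeg}
Let $\sigma(z)=z^k$ with $k\ge4$ and $n\ge9$. Consider the square loss for any data with $\mathbb E\|X\|^{2k}+\mathbb EY^2<\infty$. If $L$ has a non-global local minimum that is non-degenerate up to scaling, then $p\le\dim^*(\sigma,n)-n^2$.
\end{proposition}

\paragraph{Discussion and comparison with previous works}
The valleys in Corollary 14 of \citet{vbb} occur at widths too small to represent every form of degree $k$, hence at $p=O(n^{k-1})$. The same is true of the extension of that corollary to all degrees by \citet{abkpt}. Theorem~\ref{thm:lower} reaches much larger widths. In particular, the lower intrinsic dimension of \citet{vbb}, which is $O(n^{k-1})$, does not govern the threshold for $k\ge4$.

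The closest construction is that of \citet{dk}. For $k=2j$, their grids contain
\[
\binom{D+k}{k}-D\binom{D+j}{j}+\binom D2
\]
independent zeros of a non-negative polynomial. The deficit has order $n^{j+1}$, because the polynomial is a sum of squares and its zeros satisfy equations of degree $j$. To reach a deficit of order $n^2$, we give up global non-negativity and work with local minima.

\section{Future directions}\label{sec:future}

We have not determined the constant of the $n^2$ term in Corollary~\ref{cor:threshold}, where the two bounds differ by a factor of two. Proposition~\ref{prop:nondeg} shows that, for $z^k$, a valley at width above $\dim^*-n^2$ must have only degenerate minima, or no minimum at all. Our compactness argument uses $O(n)$, and we do not know whether it can be extended to $GL(n)$.

Theorem~\ref{thm:lower} does not cover cubic activations. Theorem~\ref{thm:main} does not cover vector outputs, and it gives no saving when the only available symmetry group is finite. It would be useful to know how the saving decays as the number of outputs grows.

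\appendix

\section{Proofs of Section~\ref{sec:absence}}

\paragraph{Standard facts}
We use the following properties of semialgebraic sets and maps \citep[Chapter 2 and Theorem 9.3.2]{bcr}.
\begin{itemize}
\item[(S1)] A semialgebraic set has finitely many connected components. Each is relatively open, relatively closed and path connected.
\item[(S2)] A point in the closure of a semialgebraic set is the origin of a continuous semialgebraic arc whose other points lie in the set. A bounded semialgebraic function on an interval is piecewise monotone and has limits at the endpoints.
\item[(S3)] The target of a continuous semialgebraic map has a finite semialgebraic partition such that, over each piece, the map is semialgebraically equivalent to the projection of a product (Hardt's theorem).
\item[(S4)] Dimension is preserved by closure and is not increased by semialgebraic maps. If all fibres of a surjective semialgebraic map have dimension $j$, then the dimensions of source and target differ by $j$.
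\end{itemize}
We also use a classical fact from invariant theory. For a finite-dimensional real representation of a compact Lie group, there is a polynomial map whose non-empty fibres are exactly the orbits \citep[see][]{ps}. In particular, orbits are algebraic sets.

\subsection{A restricted parameter space and a generic penalty}

Fix $\theta_0$ and write $c=c(\cX,G)$. We may assume $V\neq\{0\}$. Give $V$ a $G$-invariant inner product, and regard $\psi_w$ and $\Phi_\theta$ as elements of $V$.

Let $\cO\subset\R^n$ be a finite union of $G$-orbits that contains the hidden weights of $\theta_0$ and is such that $\{\psi_w:w\in\cO\}$ spans $V$. By compactness,
\[
\gamma:=\min_{\|h\|=1}\ \max_{w\in\cO}|\ip h{\psi_w}|>0 .
\]
Let $B$ be a closed ball containing $\cO$, and set
\[
\cM=\big((\R\times\cO)\cup(\{0\}\times B)\big)^p\subset\Theta .
\]
Thus an active neuron has its weight in $\cO$, while an inactive one may move in $B$. The set $\cM$ is closed, semialgebraic and contains $\theta_0$. The graph of $w\mapsto\psi_w$ over $\cO$ is a finite union of $G$-orbits in $\R^n\oplus V$. Hence $\theta\mapsto\Phi_\theta$ is continuous and semialgebraic on $\cM$, even though $\sigma$ is only assumed continuous.

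Let $\mathfrak g$ be the Lie algebra of $G$, acting on $V$. For $h\in V$ define
\[
\cv(h)=\big\{\,|\ip h{\psi_w}|\ :\ w\in\cO,\ \ip h{A\psi_w}=0\text{ for all }A\in\mathfrak g\,\big\},
\]
and let $\mathcal A=\bigcup_{\|h\|=1}\cv(h)^p\subset\R^p$.

\begin{lemma}\label{lem:weights}
If $p\ge c$, there is $a\in(0,\gamma)^p$ such that $\lambda a\notin\mathcal A$ for all $\lambda\in(0,1]$.
\end{lemma}

\begin{proof}
Up to sign, $\cv(h)$ consists of the critical values of finitely many smooth functions $g\mapsto\ip h{g\psi_w}$ on $G$. It is semialgebraic, and it has measure zero by Sard's theorem, so it is finite. Moreover $\cv(gh)=\cv(h)$ for all $g\in G$.

Let $\chi$ be a polynomial map on $V$ whose fibres are the orbits, and let $S$ be the unit sphere of $V$. The dimension of $Gh$ is the rank of $A\mapsto Ah$. It therefore takes its maximal value $\dim V-c$ on a dense open semialgebraic subset $S^0$ of $S$. By (S4),
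\[
\dim\chi(S^0)=(\dim V-1)-(\dim V-c)=c-1 .
\]
Since $\chi(S)$ lies in the closure of $\chi(S^0)$, it has the same dimension.

The semialgebraic set $\{(\chi(h),v):h\in S,\ v\in\cv(h)^p\}$ projects to $\chi(S)$ with finite fibres, and its other projection is $\mathcal A$. Thus $\dim\mathcal A\le c-1\le p-1$. It follows that $\{(a,\lambda):\lambda>0,\ \lambda a\in\mathcal A\}$ has dimension at most $p$. Its fibre over some $a\in(0,\infty)^p$ must then be finite. Multiplying this $a$ by a small positive number proves the lemma.
\end{proof}

Fix such an $a$ and put $N(\theta)=\sum_ia_i|u_i|$. The sub-level sets of $N$ in $\cM$ are compact.

\begin{lemma}\label{lem:step}
Let $\theta\in\cM$, $f\in V$ and $r=\|\Phi_\theta-f\|>0$. There is a compact connected set $K\subset\cM$ that contains $\theta$ and a parameter representing $f$, and such that
\[
\|\Phi_\eta-f\|\le2r\quad\text{and}\quad N(\eta)\le N(\theta)+r\qquad\text{for all }\eta\in K .
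\]
\end{lemma}

\begin{proof}
Let $\varphi(s)=s+\Lambda(s-r)_+^2$, with $\Lambda>0$ so large that $\varphi(2r)>N(\theta)+r$. This function is $C^1$ and semialgebraic, and $\varphi'\ge1$. Define
\[
E(\eta)=\varphi(\|\Phi_\eta-f\|)+N(\eta),\qquad\eta\in\cM,
\]
and let $K$ be the component of $\{E\le E(\theta)\}$ containing $\theta$. It is compact, and the two bounds hold on it because $E(\theta)=N(\theta)+r$. By (S1), every minimizer of $E$ on $K$ is a local minimizer of $E$ on $\cM$.

Let $\eta=(u_i,w_i)_i$ be such a minimizer, and suppose that $s=\|\Phi_\eta-f\|>0$. Put $h=(f-\Phi_\eta)/s$ and $\lambda=1/\varphi'(s)\in(0,1]$. The gradient of $v\mapsto\varphi(\|v-f\|)$ at $\Phi_\eta$ is $-h/\lambda$.

Suppose first that some $u_i$ is zero. Slide $w_i$ inside $B$ to a point $w\in\cO$ with $|\ip h{\psi_w}|\ge\gamma$. This changes neither $\Phi_\eta$ nor $E$, so the new parameter is again a minimizer on $K$. Giving $u_i$ a small value with the sign of $\ip h{\psi_w}$ changes $E$ by
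\[
\big(a_i-\lambda^{-1}|\ip h{\psi_w}|\big)|u_i|+o(|u_i|)<0,
\]
a contradiction.

Hence all $u_i$ are non-zero and all $w_i$ lie in $\cO$. Moving $w_i$ along its orbit gives $\ip h{A\psi_{w_i}}=0$ for all $A\in\mathfrak g$. Differentiating in $u_i$ gives $|\ip h{\psi_{w_i}}|=\lambda a_i$. So $\lambda a\in\mathcal A$, contrary to Lemma~\ref{lem:weights}. We conclude that $\Phi_\eta=f$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Let $f_0=\Phi_{\theta_0}$, $r=\|f_1-f_0\|$ and $f_\tau=(1-\tau)f_0+\tau f_1$. If $r=0$, the constant path works. Otherwise consider the compact semialgebraic set
\[
\cY=\{\theta\in\cM:\ \Phi_\theta=f_\tau\text{ and }N(\theta)\le N(\theta_0)+r\tau\text{ for some }\tau\in[0,1]\}.
\]
The number $\tau=\tau(\theta)$ is a continuous semialgebraic function on $\cY$, which we call the height. We need a path in $\cY$ from $\theta_0$ to height $1$ along which the height never decreases.

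\paragraph{Step 1.}
\emph{Every $\theta\in\cY$ of height $s<1$ is joined to height $1$ by a path in $\cY\cap\{\tau\ge s\}$.}

For an integer $m\ge1$, put $s_j=s+j(1-s)/m$. Starting at $\theta$, apply Lemma~\ref{lem:step} successively with targets $f_{s_1},\dots,f_{s_m}$, each time from the parameter just reached. On the $j$-th set obtained we have
\[
\|\Phi_\eta-f_{s_j}\|\le2r/m,\qquad N(\eta)\le N(\theta)+r(s_j-s)\le N(\theta_0)+rs_j .
\]
The union $K_m$ of these $m$ sets is compact and connected. It contains $\theta$ and a parameter representing $f_1$.

All the $K_m$ lie in one compact subset of $\cM$, so a subsequence converges in the Hausdorff metric. The limit is connected, and it contains $\theta$ and a parameter representing $f_1$. By the displayed bounds it lies in $\cY\cap\{\tau\ge s\}$. The claim now follows from (S1).

\paragraph{Step 2.}
\emph{From every point of height $s<1$, some path in $\cY$ of non-decreasing height reaches a strictly greater height.}

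Follow the path of Step 1 up to the infimum of the times at which its height exceeds $s$. The height is constant on this portion, and its endpoint lies in the closure of $\cY\cap\{\tau>s\}$. By (S2), a semialgebraic arc leads from this endpoint into that set, and the height is increasing on an initial piece of the arc.

\paragraph{Step 3.}
By (S3) there are $0=\tau_0<\dots<\tau_J=1$ such that the height map is trivial over each interval $(\tau_{j-1},\tau_j)$. Through every point above this interval there passes a continuous semialgebraic section. By (S2) and compactness of $\cY$, the section extends continuously to $\tau_j$. We can therefore climb from that point to height $\tau_j$. At each height $\tau_j<1$ we use Step 2. After at most $J$ rounds we reach height $1$, and concatenating the pieces gives the required path.

\paragraph{Step 4.}
Choose a symmetric support attaining $\dim^\circ(\sigma,X)$. The risk is a convex function of $\Phi_\theta\in V$. If $L(\theta')<L(\theta_0)$, apply the above with $f_1=\Phi_{\theta'}$. The resulting path stays in $\{L\le L(\theta_0)\}$ and ends at risk $L(\theta')$. Hence no component of a sub-level set is a spurious valley. If $\theta'$ is a global minimum, the risk of $f_\tau$ is convex in $\tau$ and minimal at $\tau=1$, so it is non-increasing. \qed

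\section{Proofs of Section~\ref{sec:presence}}

Throughout, $k\ge4$ is fixed. In any number of variables, the quartic $Q(t)=\sum_it_i^2(1-t_i)^2$ has a non-degenerate local minimum of value zero at each point with coordinates in $\{0,1\}$. The polynomials $R$ and $H$ both come from perturbations of $Q$.

\subsection{A block with minima in general position}

Fix $d\ge2$ with $2^d\ge\dim\cP_{k-1}(\R^d)$. Let $\mathcal E$ be the set of monomials of degree at most $k-1$ in $d$ variables, other than the $d$ pure powers of degree $k-1$. Put $\nu=|\mathcal E|$.

\begin{lemma}\label{lem:block}
There are $R\in\cP_k(\R^d)$ and a set $\Gamma$ of $\nu$ non-degenerate local minima of $R$ such that $0\in\Gamma$, $R(0)=0$, and $\mathcal E$ restricts to a basis of the functions on $\Gamma$.
\end{lemma}

\begin{proof}
By B\'ezout's theorem, a complex polynomial of degree at most $k$ on $\mathbb C^d$ has at most $\kappa=(k-1)^d$ critical points with invertible Hessian. Call such critical points \emph{simple}, and let $\cU$ be the set of polynomials that have $\kappa$ of them. The set $\cU$ is constructible. By the implicit function theorem it is open, and the simple critical points form a $\kappa$-sheeted covering of it.

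Let $\beta$ be a real univariate polynomial of degree $k$ whose derivative has $k-1$ distinct real roots, one of which is $0$. Then $R_0(z)=\sum_i\beta(z_i)$ belongs to $\cU$. A non-empty open constructible subset of a smooth irreducible complex variety contains a dense Zariski open set, and is therefore connected. In particular $\cU$ is connected.

\emph{The monodromy group is doubly transitive.} Consider the triples $(R,z,z')$ with $z\ne z'$ and $\nabla R(z)=\nabla R(z')=0$. These $2d$ linear conditions on $R$ are independent, so the triples form a vector bundle over the space of pairs of distinct points. This is a smooth irreducible variety. The subset where $R\in\cU$ and $z,z'$ are simple is non-empty, open and constructible. It is therefore connected, which is the assertion.

\emph{The monodromy group contains a transposition.} Let $\alpha$ be a univariate polynomial of degree $k$ whose derivative has a double root at $0$ and $k-3$ simple roots. Write $z=(z_1,\hat z)$ and $\rho(\hat z)=\sum_{i\ge2}z_i^2$, and set
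\[
R_{\epsilon,\mu}(z)=\alpha(z_1)+\sum_{i\ge2}\beta(z_i)+z_1\big(\epsilon\rho(\hat z)+\mu\big).
\]
For $\epsilon=\mu=0$ there are $(k-3)(k-1)^{d-1}$ simple critical points, which persist under small perturbations. There are also $(k-1)^{d-1}$ real critical points of the form $(0,\zeta)$. Near one of these, the equations $\beta'(z_i)+2\epsilon z_1z_i=0$ for $i\ge2$ give $\hat z=\zeta+O(\epsilon z_1)$. The remaining equation becomes
\[
\alpha'(z_1)+\epsilon\rho(\zeta)+\mu+O(\epsilon^2z_1)=0 .
\]
If $\zeta\ne0$, then $\rho(\zeta)>0$. For $\mu=0$ and small $\epsilon>0$, the equation then has two simple roots of order $\sqrt\epsilon$. If $\zeta=0$, then $\hat z=0$ exactly and the equation is $\alpha'(z_1)+\mu=0$.

Fix such an $\epsilon$, and let $\mu$ run around a sufficiently small circle centred at $0$. This is a loop in $\cU$. It exchanges the two critical points near the origin and fixes the other $\kappa-2$.

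\emph{Conclusion.} A doubly transitive group containing a transposition is the full symmetric group. Hence the space $\widetilde\cU$ of polynomials in $\cU$ together with an ordering of their simple critical points is a connected complex manifold. Let $\Delta$ be the determinant of the matrix of values of $\mathcal E$ at the first $\nu$ points. It is a holomorphic function on $\widetilde\cU$.

The critical points of $R_0$ form a grid with $k-1$ values in each coordinate, and all exponents in $\mathcal E$ are at most $k-2$. So $\mathcal E$ is linearly independent on this grid, and $\Delta\neq0$ for some ordering of it. Therefore $\Delta$ does not vanish identically on any non-empty open subset of $\widetilde\cU$.

Since $\cU$ contains a dense Zariski open set, it contains a real polynomial arbitrarily close to $Q$. This polynomial has at least $2^d\ge\nu$ real non-degenerate local minima, and we order them first. The corresponding local branch of $\Delta$ is a non-zero holomorphic function of the coefficients. It cannot vanish at all nearby real polynomials, and any one at which it is non-zero gives $R$ and $\Gamma$. Finally, the span of $\mathcal E$ is invariant under translations. We may thus translate a point of $\Gamma$ to the origin and subtract a constant from $R$.
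\end{proof}

\subsection{A block with prescribed minimum values}

\begin{lemma}\label{lem:jets}
There is $c_k>0$ such that, for all large $e$, the cube $\{0,1\}^e$ contains at least $c_ke^{k-2}\log e$ points at which the values and gradients of a polynomial in $\cP_k(\R^e)$ can be prescribed arbitrarily.
\end{lemma}

\begin{proof}
Let $M=\lfloor e/k\rfloor$. Name $kM$ of the variables $t_{j,s}$, with $j\in[k]$ and $s\in\Z_M$, and call the others \emph{spare}. Let $\mathcal B\subset\Z_M$ consist of the powers of two smaller than $M/2$. A congruence $b'+b''\equiv2b$ among its elements is an equality of integers, and this forces $b'=b''=b$. So $\mathcal B$ contains no three-term progression with non-zero difference. Put
\[
\mathcal R=\Big\{r\in\Z_M^k:\ \sum_ir_i=0,\ \ \sum_ii\,r_i\in\mathcal B\Big\}.
\]
The two sums and $r_3,\dots,r_k$ determine $r_1$ and $r_2$, so $|\mathcal R|=|\mathcal B|M^{k-2}$. Distinct elements of $\mathcal R$ differ in at least two positions.

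For $r\in\mathcal R$, let $z_r$ be the point at which the $k$ \emph{active} variables $t_{j,r_j}$ equal $1$ and all others equal $0$. Write $m_{r,j}=\prod_{i\ne j}t_{i,r_i}$. Suppose that
\begin{equation}\label{eq:relation}
\sum_{r\in\mathcal R}\big(\lambda_rh(z_r)+\ip{\xi_r}{\nabla h(z_r)}\big)=0\qquad\text{for all }h\in\cP_k(\R^e).
\end{equation}
We must show that all $\lambda_r$ and $\xi_r$ vanish.

Fix $r$. If $v$ is a spare variable, then $h=v\,m_{r,1}$ vanishes at all the points, and its gradient vanishes at all of them except $z_r$. There the gradient is the unit vector in direction $v$. So the $v$-coordinate of $\xi_r$ is zero.

Next let $v=t_{l,r_l+\delta}$ with $\delta\neq0$. The numbers $\sum_ii\,r_i+(l-j)\delta$, for $j\in[k]$, form a progression. One of them therefore lies outside $\mathcal B$. Fix such a $j$, which necessarily differs from $l$, and take $h=v\,m_{r,j}$. This monomial contains two variables with first index $l$, so it vanishes at every $z_{r'}$. Its gradient at $z_{r'}$ is non-zero only if $r'$ agrees with $r$ outside $\{j,l\}$ and $r'_l\in\{r_l,r_l+\delta\}$.
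\begin{itemize}
\item If $r'_l=r_l$, then $r'=r$, and the gradient is the unit vector in direction $v$.
\item If $r'_l=r_l+\delta$, then $r'_j=r_j-\delta$. Hence $\sum_ii\,r'_i=\sum_ii\,r_i+(l-j)\delta\notin\mathcal B$, which is impossible.
\end{itemize}
So this coordinate of $\xi_r$ is also zero. Thus every $\xi_r$ is supported on the active variables of $z_r$.

Finally take $h=m_{r,1}\,g$ with $g$ affine. For $r'\ne r$, the factor $m_{r,1}$ contains a variable that is not active at $z_{r'}$, so the $r'$-term of \eqref{eq:relation} is zero. Since $m_{r,1}(z_r)=1$, we can choose $g$ to give $h$ any value and gradient at $z_r$. Hence $\lambda_r=0$ and $\xi_r=0$.
\end{proof}

\begin{lemma}\label{lem:values}
Let $\mathcal S\subset\R$ be finite. For all large $e$ there are $H\in\cP_k(\R^e)$ and sets $T_s\subset\R^e$, for $s\in\mathcal S$, such that each $T_s$ is unisolvent in degree $k-2$ and consists of non-degenerate local minima of $H$ with value $-s$.
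\end{lemma}

\begin{proof}
We have $\dim\cP_{k-2}(\R^e)=O(e^{k-2})$. For large $e$, Lemma~\ref{lem:jets} therefore supplies $|\mathcal S|$ disjoint groups of $\dim\cP_{k-2}(\R^e)$ points. Move each point by at most $\epsilon$ so that each group becomes a unisolvent set $T_s$.

For small $\epsilon$, the linear map sending a polynomial to its values and gradients at the moved points remains surjective, with a uniformly bounded right inverse. The values and gradients of $Q$ at these points are $O(\epsilon)$. Hence there is $h\in\cP_k(\R^e)$ of norm $O(\epsilon)$ such that $Q+h$ has zero gradient and value $-\epsilon s$ on each $T_s$. For small $\epsilon$, its Hessian is positive definite at these points. Take $H=(Q+h)/\epsilon$.
\end{proof}

\subsection{Assembling the blocks}

\begin{lemma}\label{lem:many}
There is a constant $C$, depending only on $k$, with the following property. For all large $D$, some $F\in\cP_k(\R^D)$ has at least $\binom{D+k}{k}-D^2-CD$ non-degenerate local minima that have value zero and are independent in degree $k$.
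\end{lemma}

\begin{proof}
Take $R$ and $\Gamma$ from Lemma~\ref{lem:block}. Let $\mathcal S$ be the set of sums of $k$ elements of $R(\Gamma)$, with repetition allowed. Choose $e_0$ so that Lemma~\ref{lem:values} applies to $\mathcal S$ for all $e\ge e_0$. Write $D=bd+e$ with $e_0\le e<e_0+d$ and $b\ge k$. Both $d$ and $e$ are bounded in terms of $k$. Define
\[
F(x,t)=\sum_{j=1}^bR(x_j)+H(t),\qquad x=(x_1,\dots,x_b)\in(\R^d)^b,\quad t\in\R^e .
\]
Let $\Xi\subset\Gamma^b$ consist of the tuples with at most $k$ non-zero blocks. For $x\in\Xi$, the number $s(x)=\sum_jR(x_j)$ belongs to $\mathcal S$. Every point of
\[
Z=\{(x,t):x\in\Xi,\ t\in T_{s(x)}\}
\]
is a non-degenerate local minimum of $F$ with value zero.

Call a monomial of degree at most $k$ \emph{good} if its degree in $t$ is at most $k-2$ and its factor in each block $x_j$ belongs to $\mathcal E$. We claim that the good monomials are linearly independent on $Z$.

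Suppose that a combination $\sum_\omega g_\omega(x)t^\omega$ of good monomials vanishes on $Z$. For each $x\in\Xi$, the set $T_{s(x)}$ is unisolvent in degree $k-2$, so $g_\omega(x)=0$ for all $\omega$. Now fix a set $J$ of $k$ blocks and set the other blocks to zero. What remains of $g_\omega$ is a combination of products of elements of $\mathcal E$, one for each block in $J$, and it vanishes on $\Gamma^J$. These products form a basis of the functions on $\Gamma^J$, so their coefficients are zero. Every monomial of $g_\omega$ involves at most $k$ blocks, which proves the claim.

A monomial of degree at most $k$ that is not good falls into one of three classes.
\begin{itemize}
\item It is divisible by the $(k-1)$-th power of a coordinate of $x$. There are at most $D(D+1)$ of these.
\item It has degree $k$ in a single block. There are at most $b\dim\cP_k(\R^d)$ of these.
\item It has degree at least $k-1$ in $t$. There are at most $(D+1)\dim\cP_k(\R^e)$ of these.
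\end{itemize}
So the evaluations at the points of $Z$ span a space of dimension at least $\binom{D+k}{k}-D^2-CD$. A maximal independent subset of $Z$ proves the lemma.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

Take an integer $C_k\ge C$ so large that the range of $p$ is empty for the finitely many $n$ not covered by Lemma~\ref{lem:many}. Let $V$ be the span of the $\psi_w$ on $\R^n$, with the Gaussian $L^2$ inner product. For $y\in\R^D$, put $w(y)=(y,1)$ in case (a) and $w(y)=y$ in case (b).

In both cases $\psi_{w(y)}=\sum_{|\omega|\le k}y^\omega v_\omega$, where the $v_\omega$ are non-zero multiples of distinct monomials and form a basis of $V$. Hence the map sending $h\in V$ to the polynomial $y\mapsto\ip h{\psi_{w(y)}}$ is an isomorphism from $V$ onto $\cP_k(\R^D)$.

\paragraph{Step 1.}
\emph{Every element of $V$ is a network of width $2q$, where $q=\binom{D+k-1}{k-1}$.}

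Consider the map $(u,y)\mapsto\sum_{i=1}^qu_i\psi_{w(y_i)}$ at a point where all $u_i=1$ and the $y_i$ are unisolvent in degree $k-1$. A vector orthogonal to the image of the differential corresponds to a polynomial whose value and gradient vanish at every $y_i$. Its partial derivatives then vanish identically, so the polynomial is zero. The map is therefore a submersion at this point, and its image has non-empty interior. Differences of two elements of the image fill a neighbourhood of zero. Rescaling the output weights gives all of $V$.

\paragraph{Step 2.}
Take $F$ from Lemma~\ref{lem:many}, together with $p$ independent minima $\bar y_1,\dots,\bar y_p$ of value zero. Let $h\in V$ correspond to $F$, and let $\bar\theta=(1,w(\bar y_i))_i$. Put $f^*=\Phi_{\bar\theta}-h$. By Step 1, $f^*$ is a network of width $p$, so $\min L=0$.

We have $\ip h{\Phi_{\bar\theta}}=\sum_iF(\bar y_i)=0$. In the coordinates $\theta=(u_i,w(y_i))_i$ it follows that
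\[
L(\theta)=\|h\|^2+\|\Phi_\theta-\Phi_{\bar\theta}\|^2+2\sum_iu_iF(y_i).
\]
The point $\bar\theta$ is critical, and the Hessian there is the quadratic form
\[
2\|d\Phi(\dot u,\dot y)\|^2+2\sum_i\ip{\dot y_i}{\nabla^2F(\bar y_i)\dot y_i}.
\]
This form is non-negative. If it vanishes, then $\dot y=0$, and then $\dot u=0$ by independence of the $\bar y_i$. So $\bar\theta$ is a non-degenerate local minimum in these coordinates, with $L(\bar\theta)=\|h\|^2>0$.

\paragraph{Step 3.}
Choose a closed coordinate ball $K$ around $\bar\theta$ and a number $c>L(\bar\theta)$ such that $L\ge L(\bar\theta)$ on $K$, all $u_i\ge\frac12$ on $K$, and $L>c$ on $\partial K$. In case (b) the coordinates cover $\Theta$, and we let $\pi$ be the identity. In case (a), define $\pi$ on the open set where all last coordinates $w_{i,n}$ are positive, by
\[
\pi:(u_i,w_i)_i\longmapsto(u_iw_{i,n}^k,\ w_i/w_{i,n})_i .
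\]
In both cases $L\circ\pi=L$. The set $\pi^{-1}(K)$ is closed in $\Theta$: in case (a), the inequality $u_iw_{i,n}^k\ge\frac12$ prevents $w_{i,n}$ from tending to zero along a convergent sequence. Therefore
\[
\{L\le c\}\cap\pi^{-1}(K)=\{L\le c\}\cap\pi^{-1}(\operatorname{int}K)
\]
is both open and closed in $\{L\le c\}$. The path component of $\bar\theta$ lies in this set, so $L\ge\|h\|^2>0$ on it. This component is a spurious valley, and it contains a neighbourhood of $\bar\theta$. In case (a), the fibres of the submersion $\pi$ are the orbits of the positive rescalings, so $\bar\theta$ is non-degenerate up to scaling. \qed

\subsection{Proof of Proposition~\ref{prop:nondeg}}

Let $V$ be the space of forms of degree $k$ in $n$ variables. Write $L(\theta)=\mathcal L(\Phi_\theta)$, where $\mathcal L$ is a convex quadratic function on $V$. At the given minimum $\theta$, put $F(w)=d\mathcal L(\Phi_\theta)[\psi_w]$. This is a form of degree $k$, and it is non-zero because the minimum is not global.

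Stationarity and $u_i\neq0$ give $F(w_i)=0$ and $\nabla F(w_i)=0$ for all $i$. The Hessian of $L$ is therefore
\[
d^2\mathcal L[d\Phi,d\Phi]+\sum_iu_i\ip{\dot w_i}{\nabla^2F(w_i)\dot w_i}.
\]
Non-degeneracy up to scaling then gives the implication
\begin{equation}\label{eq:kernel}
d\Phi(\dot u,\dot w)=0\ \text{ and }\ \nabla^2F(w_i)\dot w_i=0\text{ for all }i
\quad\Longrightarrow\quad
(\dot u_i,\dot w_i)\in\R\,(-ku_i,w_i)\text{ for all }i .
\end{equation}
Taking $\dot w=0$ shows that the $\psi_{w_i}$ are linearly independent. So the forms of degree $k$ vanishing at all $w_i$ make up a space of dimension $s=\dim V-p$. This space contains $\ip{\nabla F(w)}{Aw}$ for every $n\times n$ matrix $A$.

Suppose that $s<n^2$. Then $\ip{\nabla F(w)}{Aw}\equiv0$ for some $A\ne0$. By Euler's identity, $A$ is not a scalar matrix. Differentiating the identity at $w_i$ gives $\nabla^2F(w_i)Aw_i=0$.

Let $I$ be the set of indices $i$ for which $w_i$ is not an eigenvector of $A$. Consider the tangent vectors with $\dot u$ arbitrary, $\dot w_i\in\R Aw_i$ for $i\in I$, and $\dot w_i=0$ for $i\notin I$. They form a space of dimension $p+|I|$, on which $d\Phi$ is injective by \eqref{eq:kernel}. Hence $|I|\le s$.

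The real eigenvectors of a non-scalar matrix lie in the union of two complementary subspaces, of dimensions $j$ and $n-j$ with $1\le j\le n-1$. By independence of the $\psi_{w_i}$ and convexity of $j\mapsto\binom{j+k-1}{k}$,
\[
\dim V-2s\le p-|I|\le\binom{j+k-1}{k}+\binom{n-j+k-1}{k}\le\binom{n+k-2}{k}+1 .
\]
Since $\dim V=\binom{n+k-1}{k}$, this gives $\binom{n+k-2}{k-1}\le2s+1<2n^2$. But for $k\ge4$ and $n\ge9$ we have $\binom{n+k-2}{k-1}\ge\binom{n+2}{3}\ge2n^2$. This contradiction shows that $s\ge n^2$. \qed

\end{document}
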